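# Strong Convergence of Viscosity Schemes with Memory for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity iteration for zeros of an accretive operator when each resolvent is applied to a weighted sum of all earlier points. We work in the three classes of smooth reflexive Banach spaces used by Jung (2010), with viscosity parameters $\alpha_n\to0$ and resolvent parameters bounded away from zero. For arbitrary convex weights, the scheme always converges strongly to the solution of the usual variational inequality if and only if it does so for one scalar linear problem. We then allow weights of either sign that are time-independent, absolutely summable and of sum one. The conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ guarantee this convergence, for all $m$-accretive operators with a zero in all these spaces, if and only if the weights form an aperiodic probability distribution with finite mean. Jung's theorems are special cases of the first result.

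## 1. Introduction

Throughout, $E$ is a real Banach space with normalized duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. An operator $A\subset E\times E$ is *accretive* if, whenever $y\in Ax$ and $y'\in Ax'$, some $g\in J(x-x')$ satisfies $\langle y-y',g\rangle\ge0$. It is *$m$-accretive* if also $R(I+rA)=E$ for all $r>0$. We assume
$$F:=A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$
The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive self-mappings of $C$ with fixed point set $F$.

Kim and Xu [1] and Xu [2] approximated a point of $F$ by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\tag{1.2}$$
and Qin and Su [3] added a relaxation step. These results require bounded variation conditions on the parameters, together with

(C1) $\lim_n\alpha_n=0$;

(C2) $\sum_n\alpha_n=\infty$.

In 2010, Jung [4] removed the bounded variation conditions for the composite scheme
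$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)J_{r_n}x_n\bigr),\tag{IS}$$
where $f:C\to C$ is a contraction or a weakly contractive mapping. The space is assumed to satisfy one of the following.

(H1) $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and its weakly compact convex subsets have the fixed point property for nonexpansive mappings.

(H2) $E$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

(H3) $E$ is reflexive and has a weakly sequentially continuous duality mapping $J_\varphi$ for some gauge $\varphi$.

The control conditions are (C1), (C2) and

(B) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(R) $\inf_nr_n>0$ and $|r_{n+1}-r_n|\to0$.

The conclusion is that $\{x_n\}$ converges strongly to the unique $q\in F$ such that
$$\langle (I-f)q,J(q-p)\rangle\le0,\qquad p\in F.\tag{1.3}$$

In 2017, Aoyama and Toyoda [5] proved that (C1), (C2) and $\inf r_n>0$ suffice for (1.2) in uniformly convex spaces with a uniformly Gâteaux differentiable norm. They extended this to strongly nonexpansive sequences and to viscosity terms in [6].

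Another line of work, starting with Mann [7], applies the operator to a weighted mean of the whole past. In Hilbert spaces, Combettes and Pennanen [8] studied convex weights. Combettes and Glaudin [9] admitted negative weights, so as to include inertial methods such as that of Alvarez and Attouch [10]. See [11] for later Hilbert space results and [12] for an inertial Halpern-type method in Banach spaces.

These works suggest the following scheme with memory. Given a bounded *history* $\{z_m\}_{m<0}$ in $C$, put
$$x_n=\sum_{k=1}^\infty c_{n,k}\,z_{n-k},\qquad z_n=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0.\tag{MS}$$
Here $\alpha_n\in[0,1]$, and each row of real weights is absolutely summable with $\sum_kc_{n,k}=1$. When negative weights are allowed we take $C=E$. The scheme covers (IS), Cesàro means, delays and inertial terms of any order.

**Question.** For which weights does the conclusion of Jung's theorem hold for (MS)?

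We answer this in two settings.

* For nonnegative weights, assume (C1) and $\inf r_n>0$. Theorem 1 shows that the conclusion always holds if and only if it holds for $E=\mathbb R$, $A=0$, $f(x)=x/2$ and history $1$.
* For signed weights $c_{n,k}=c_k$, Theorem 3 shows that (C1), (C2) and $\inf r_n>0$ always suffice if and only if
$$c_k\ge0\ \text{ for all }k,\qquad\gcd\{k:c_k>0\}=1,\qquad\sum_kkc_k<\infty.\tag{1.4}$$
Necessity holds already for $r_n\equiv1$ in one fixed space satisfying (H3).

The proof of Theorem 1 compares the iterates with the resolvent curve, an idea used by Shioji and Takahashi [13] and in [4]. It does not pass through asymptotic regularity. Instead, smoothness is used to carry a norming functional backward along the orbit.

Sign conditions like the first one in (1.4) are known to govern the boundedness of linear multistep methods in arbitrary norms [14]. There the vector field need only not increase the norm in an Euler step. Here the counterexample must come from a single accretive operator, which constrains every pair of points on the orbit.

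## 2. Preliminaries and Lemmas

If $E$ is smooth and $v\neq0$, we write $\hat J(v)=J(v)/\|v\|$. The norm is *uniformly Gâteaux differentiable* if, for each $e\in E$,
$$\|v+te\|=\|v\|+t\langle e,\hat J(v)\rangle+o(t)\qquad(t\to0)$$
uniformly for $\|v\|=1$. The first lemma is a form of Šmulian's classical criterion.

**Lemma 1.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and let $e\in E$. Suppose that $\{v_i\}$ is bounded, $\liminf\|v_i\|>0$, $g_i\in E^*$, $\|g_i\|\le1$, and $\|v_i\|-\langle v_i,g_i\rangle\to0$. Then $\langle e,g_i-\hat J(v_i)\rangle\to0$. In particular, $v\mapsto\langle e,\hat J(v)\rangle$ is uniformly continuous on bounded sets that are bounded away from $0$.*

*Proof.* For $t>0$,
$$t\langle e,g_i\rangle\le\|v_i+te\|-\langle v_i,g_i\rangle=t\langle e,\hat J(v_i)\rangle+o(t)+\bigl(\|v_i\|-\langle v_i,g_i\rangle\bigr),$$
where $o(t)$ is uniform for large $i$. Let $i\to\infty$, divide by $t$, and let $t\to0$. Then replace $e$ by $-e$. For the last assertion, take $g_i=\hat J(v_i')$ with $v_i-v_i'\to0$. □

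**Lemma 2.** *Under (H3), the norm is uniformly Gâteaux differentiable.*

*Proof.* The space is smooth, and $(\|v+te\|-\|v\|)/t$ lies between $\langle e,\hat J(v)\rangle$ and $\langle e,\hat J(v+te)\rangle$. Let $\|v_i\|=1$ and $t_i\to0$. Every subsequence has a further subsequence along which $v_i\rightharpoonup v$ for some $v$. Along it, both $\hat J(v_i)$ and $\hat J(v_i+t_ie)$ converge weak* to $J_\varphi(v)/\varphi(1)$. Their difference therefore tends weak* to zero, which gives uniformity. □

A mapping $f:C\to C$ is *weakly contractive* if
$$\|f(x)-f(y)\|\le\|x-y\|-\psi(\|x-y\|),\qquad x,y\in C,$$
for a continuous strictly increasing $\psi$ with $\psi(0)=0$. Contractions are examples. Every weakly contractive mapping has a unique fixed point [15]. The subdivision argument below follows Suzuki [16].

**Lemma 3.** *If $f$ is weakly contractive and $\varepsilon>0$, there is $\kappa<1$ such that $\|f(x)-f(y)\|\le\kappa\max\{\varepsilon,\|x-y\|\}$ for all $x,y\in C$.*

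*Proof.* Take $\kappa=\max\{1/2,\,1-\psi(\varepsilon/2)/\varepsilon\}$. The case $\|x-y\|<\varepsilon/2$ is clear. Otherwise, divide $[x,y]$ into segments with lengths in $[\varepsilon/2,\varepsilon]$ and add the estimates for these segments. □

Now let $\{c_k\}_{k\ge1}$ be real and absolutely summable, with sum one. Its *renewal sequence* is
$$U_0=1,\qquad U_n=\sum_{k=1}^nc_kU_{n-k}.$$
If $\zeta_m=\zeta$ for $m<0$ and $\zeta_n=\sum_kc_k\zeta_{n-k}+v_n$ for $n\ge0$, then by induction
$$\zeta_n=\zeta+\sum_{m=0}^nU_{n-m}v_m.\tag{2.1}$$

**Lemma 4** (Erdős, Feller and Pollard [17]). *If all $c_k\ge0$ and $\gcd\{k:c_k>0\}=1$, then $U_n\to1/\sum_kkc_k$, where $1/\infty=0$.*

The next lemma makes no sign assumption.

**Lemma 5.** *For $\{\alpha_n\}\subset[0,1]$, define*
$$\zeta_m=1\ (m<0),\qquad\xi_n=\sum_kc_k\zeta_{n-k},\qquad\zeta_n=(1-\alpha_n)\xi_n\ (n\geq 0).$$
*If $\xi_n\to0$ whenever (C1) and (C2) hold, then $\{U_n\}$ has a finite positive limit.*

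*Proof.* By (2.1), $\xi_n=1-\sum_{m<n}U_{n-m}\alpha_m\xi_m$. Call a sequence $h$ *free* if it equals $\xi$ for some finitely supported $\{\alpha_n\}$. The constant sequence $1$ is free. So is the sequence with $h_n=1-U_n$ for $n\ge1$, obtained from $\alpha_0=1$.

If $m$ lies beyond the support, setting $\alpha_m=a$ leaves $h_n$ unchanged for $n\le m$ and replaces it by
$$h_n-a\,h_mU_{n-m}\qquad(n>m).\tag{2.2}$$
We make such changes successively at times $m_1<m_2<\cdots$, with $a_j\in\{1/j,1/(2j)\}$. The final parameters satisfy (C1) and (C2). The final $\xi$ agrees up to time $m_j$ with the free sequence present before the $j$th change.

*Step 1: $U$ is bounded.* Otherwise, start with the unbounded free sequence $1-U$. At stage $j$, take $m_j$ so large that the current sequence has already exceeded $j$ in modulus. At least one of the two choices of $a_j$ keeps it unbounded, since it is an affine combination of the two outcomes. The final $\xi$ is then unbounded, a contradiction.

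*Step 2: $U$ converges to a positive number.* Let $\ell$ and $\ell'$ denote limits along two nonprincipal ultrafilters on $\mathbb N$. Put
$$V_m=\ell(U_{\cdot-m}),\qquad V'_m=\ell'(U_{\cdot-m}),\qquad u=\ell(V),\qquad u'=\ell(V').$$
Start with any free $h$, fix $\varepsilon>0$, and take $a_j=1/j$. Let $\ell_j,\ell'_j$ be the two limits of the free sequence after $j$ changes. By (2.2), choosing $m_j$ in a suitable member of the first ultrafilter gives
$$|\ell_j-\ell_{j-1}+a_ju\ell_{j-1}|\le\varepsilon2^{-j},\qquad|\ell'_j-\ell'_{j-1}+a_ju'\ell_{j-1}|\le\varepsilon2^{-j}.\tag{2.3}$$
We also take $m_j$ so large that, at times in $[j,m_j]$, the current sequence has come within $1/j$ of each of $\ell_{j-1}$ and $\ell'_{j-1}$. Since the final $\xi$ tends to zero, we obtain $\ell_j\to0$ and $\ell'_j\to0$.

If $u\le0$, then $h\equiv1$ and $\varepsilon=1/2$ give $\ell_j\ge1/2$ for all $j$. Hence $u>0$.

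By (2.3), the quantity $u\ell'_j-u'\ell_j$ changes in total by at most $(u+|u'|)\varepsilon$. As $\varepsilon$ is arbitrary, $u\ell'(h)=u'\ell(h)$ for every free $h$. Taking $h\equiv1$ gives $u'=u$. Taking $h=1-U$ then gives $\ell(U)=\ell'(U)$. The ultrafilters were arbitrary, so $U$ converges, and its limit is $u$. □

Finally, we use McShane's theorem [18]: a real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

## 3. Main Results

We need the following case of [4, Theorem J], which goes back to Reich [19] and Takahashi and Ueda [20].

**Theorem J.** *Let $E$ satisfy (H1), (H2) or (H3). Let $T:C\to C$ be nonexpansive with a fixed point, and let $u\in C$. Then the solutions of $v_s=su+(1-s)Tv_s$ converge strongly to a fixed point of $T$ as $s\downarrow0$.*

**Remark 1.** For $T=J_1$ we have $J_1v_s=J_{1/s}u$. By Lemma 2 and Theorem J, each of (H1)–(H3), together with (1.1), therefore implies:

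(H) The norm of $E$ is uniformly Gâteaux differentiable, and for every $u\in C$ the strong limit $Qu=\lim_{t\to\infty}J_tu$ exists and belongs to $F$.

Assume (H), and let $f$ be weakly contractive. Since $Q$ is nonexpansive, $Q\circ f$ is weakly contractive and has a fixed point $q\in F$. Thus
$$J_tf(q)\to q\qquad(t\to\infty).\tag{3.1}$$
For $p\in F$, accretivity gives $\langle f(q)-J_tf(q),J(J_tf(q)-p)\rangle\ge0$, and (1.3) follows in the limit. If $q'\in F$ also solves (1.3), adding the two inequalities gives $\|q-q'\|^2\le\|f(q)-f(q')\|\,\|q-q'\|$. Hence $q'=q$.

Given nonnegative weights, define
$$\pi_m=1\quad(m<0),\qquad\pi_n=\Bigl(1-\frac{\alpha_n}2\Bigr)\sum_kc_{n,k}\pi_{n-k}\quad(n\ge0).\tag{3.2}$$
The condition that replaces (C2) is

(C2*) $\lim_n\pi_n=0$.

When $c_{n,1}\equiv1$, it is equivalent to (C2).

**Theorem 1.** *Let $A$ be accretive and satisfy (1.1). Assume one of (H1)–(H3), or more generally (H). Let $f:C\to C$ be weakly contractive, let all $c_{n,k}\ge0$, and assume (C1) and $\inf_nr_n>0$.*

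*If (C2\*) holds, then for every bounded history in $C$ the sequences $\{x_n\}$ and $\{z_n\}$ of (MS) converge strongly to the solution $q$ of (1.3).*

*If (C2\*) fails, then $x_n\not\to q$ already for $E=C=\mathbb R$, $A=0$, $f(x)=x/2$ and history $1$.*

*Proof.* In the scalar problem, $q=0$ and $\pi_n=z_n=(1-\alpha_n/2)x_n$. This proves the last assertion.

Now assume (C2*), and write
$$w_n=J_{r_n}x_n,\qquad a_n=\|z_n-q\|,\qquad e=f(q)-q.$$

*Step 1. The iterates are bounded, and the remote past has vanishing weight.*

Take $\kappa$ from Lemma 3 with $\varepsilon=1$. Let $M\ge\max\{1,\|e\|/(1-\kappa),\sup_{m<0}a_m\}$. If $a_m\le M$ for all $m<n$, then $\|w_n-q\|\le\|x_n-q\|\le M$, and
$$a_n\le\alpha_n(\kappa M+\|e\|)+(1-\alpha_n)M\le M.$$
So all the sequences are bounded, and (C1) gives $z_n-w_n\to0$.

Every $\pi_l$ is positive. Hence, for each fixed $m$,
$$\sum_{k:\,n-k<m}c_{n,k}\le\frac{2\pi_n}{\min_{l<m}\pi_l}\longrightarrow0.\tag{3.3}$$
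Put $\mu=\limsup a_n$. By (3.3), $\limsup\|x_n-q\|\le\mu$. It remains to prove $\mu=0$, so suppose that $\mu>0$.

*Step 2. If $n_i\to\infty$ and $a_{n_i}\to\mu$, then $\limsup_i\langle e,\hat J(z_{n_i}-q)\rangle\le0$.*

Otherwise, for some $\delta>0$, there is a sequence of indices with
$$n_i\to\infty,\qquad a_{n_i}\to\mu,\qquad\liminf_i\langle e,\hat J(z_{n_i}-q)\rangle\ge4\delta.\tag{3.4}$$
Fix this $\delta$. By (3.1) and Lemma 1, there is $t>0$ such that $y=J_tf(q)$ satisfies $\|y-q\|\le\min\{\delta,\mu/4\}$ and
$$|\langle e,\hat J(w-y)-\hat J(w-q)\rangle|\le\delta\qquad\text{whenever }\mu/2\le\|w-q\|\le2\mu.$$
Put $\sigma=\delta\inf_nr_n/t>0$.

From any sequence satisfying (3.4), we shall construct another such sequence $\{m_i\}$ with
$$\|z_{m_i}-y\|\ge\|z_{n_i}-y\|+\sigma/2\qquad\text{for large }i.\tag{3.5}$$
Since $y$ and $\sigma$ are fixed, repeating this construction contradicts the boundedness of $\{z_n\}$.

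Write $n=n_i$ and $g_i=\hat J(w_n-q)$. Since $z_n-w_n\to0$, we have $\|w_n-q\|\to\mu$, and Lemma 1 gives $\liminf\langle e,g_i\rangle\ge4\delta$. For large $i$, therefore,
$$\langle f(q)-y,\hat J(w_n-y)\rangle\ge\langle e,g_i\rangle-2\delta\ge\delta.$$
Now $(x_n-w_n)/r_n\in Aw_n$ and $(f(q)-y)/t\in Ay$. By accretivity, $\langle x_n-w_n,\hat J(w_n-y)\rangle\ge\sigma$. Consequently
$$\sum_kc_{n,k}\|z_{n-k}-y\|\ge\|x_n-y\|\ge\|w_n-y\|+\sigma.\tag{3.6}$$
Similarly, accretivity and $0\in Aq$ give
$$\sum_kc_{n,k}\langle z_{n-k}-q,g_i\rangle=\langle x_n-q,g_i\rangle\ge\|w_n-q\|\longrightarrow\mu.\tag{3.7}$$

Fix $\varepsilon>0$. Let $\omega_i$ be the total weight of those $k$ for which $\langle z_{n-k}-q,g_i\rangle<\mu-\varepsilon$. For every $\varepsilon'>0$, (3.3) and the definition of $\mu$ bound the left side of (3.7) by $\mu+\varepsilon'-\varepsilon\omega_i+o(1)$. Hence $\omega_i\to0$.

Combining this with (3.3), we can let $\varepsilon_i\downarrow0$ so slowly that the sets
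$$S_i=\{k:\ n_i-k\ge1/\varepsilon_i,\ \ \langle z_{n_i-k}-q,g_i\rangle\ge\mu-\varepsilon_i\}$$
have total weight tending to one. By (3.6), boundedness and $z_n-w_n\to0$, for large $i$ there is $k_i\in S_i$ such that $m_i=n_i-k_i$ satisfies (3.5).

By the definitions of $S_i$ and $\mu$, we have $m_i\to\infty$, and both $a_{m_i}$ and $\langle z_{m_i}-q,g_i\rangle$ tend to $\mu$. Lemma 1 gives $\langle e,\hat J(z_{m_i}-q)-g_i\rangle\to0$. Thus $\{m_i\}$ satisfies (3.4), as required.

*Step 3. There are $\nu\in(0,\mu)$ and $n_0\geq 0$ such that*
$$\langle f(x_n)-q,\hat J(z_n-q)\rangle\le\nu\qquad\text{whenever }n\ge n_0\text{ and }a_n>\nu.\tag{3.8}$$

Otherwise there are $n_i\to\infty$ with $a_{n_i}\to\mu$ along which the left side has lower limit at least $\mu$. Lemma 3 with $\varepsilon=\mu$ gives $\limsup\|f(x_n)-f(q)\|<\mu$. It follows that $\liminf\langle e,\hat J(z_{n_i}-q)\rangle>0$, contrary to Step 2.

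*Step 4. Conclusion.*

Put $b_n=\max\{a_n-\nu,0\}$. If $n\ge n_0$ and $a_n>\nu$, then (3.8) gives
$$a_n=\langle z_n-q,\hat J(z_n-q)\rangle\le\alpha_n\nu+(1-\alpha_n)\sum_kc_{n,k}a_{n-k}.$$
Hence, for every $n\ge n_0$,
$$b_n\le(1-\alpha_n)\sum_kc_{n,k}b_{n-k}.$$
Choose $K$ with $b_m\le K\pi_m$ for all $m<n_0$. Induction and (3.2) give $b_n\le K\pi_n$ for all $n$. So $b_n\to0$ and $\mu\le\nu$, a contradiction. □

**Corollary 1.** *Let $E$, $C$, $A$ and $f$ be as in Theorem 1. Suppose that $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and*
$$\frac{\alpha_n}{1-\beta_n}\to0,\qquad\sum_n\alpha_n=\infty,\qquad\inf_nr_n>0.$$
*Then, for every $x_0\in C$, the sequence (IS) converges strongly to the solution of (1.3).*

*Proof.* As in [4, (3.12)], put $\gamma_n=(1-\alpha_n)\beta_n$ and write $x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n$. This is (MS) with constant history $x_0$, parameters $\alpha_n'=\alpha_n/(1-\gamma_n)\in[0,1]$, and nonnegative weights determined by
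$$c_{0,1}=1,\qquad c_{n+1,1}=1-\gamma_n,\qquad c_{n+1,k+1}=\gamma_nc_{n,k}.$$
We have $\alpha_n'\le\alpha_n/(1-\beta_n)\to0$. For the corresponding sequence (3.2), the means $\xi_n=\sum_kc_{n,k}\pi_{n-k}$ satisfy $\xi_{n+1}=(1-\alpha_n/2)\xi_n$. Hence $\pi_n\le\xi_n\to0$, and Theorem 1 applies. □

**Remark 2.** (1) After discarding finitely many steps, Corollary 1 contains Theorems 1–3 of [4]. It needs neither $\liminf\beta_n>0$ nor $|r_{n+1}-r_n|\to0$. With $\beta_n=0$ and constant $f$, it gives the theorem of [5] under any of (H1)–(H3).

(2) For Cesàro means $x_n=(z_{-1}+\dots+z_{n-1})/(n+1)$, the same computation shows that (C2*) is equivalent to $\sum_n\alpha_n/(n+1)=\infty$. So (C2) does not suffice for all convex weights.

(3) The result announced in [21] makes the fixed point assumption in (H1) automatic. We do not use it.

We turn to time-independent weights of either sign. For an integer $p\ge2$, let $X_p$ be $\mathbb C^p$ with the $\ell_p$ norm, regarded as a real space, and put
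$$E_*=\Bigl(\bigoplus_{p\ge2}X_p\Bigr)_{\ell_2}.$$
This space is reflexive and strictly convex. Its normalized duality mapping acts blockwise and is continuous on each finite-dimensional block. For bounded sequences in $E_*$ or its dual, weak convergence is blockwise convergence. Hence $E_*$ satisfies (H3), and by Lemma 2 it also satisfies (H2).

**Theorem 2.** *Let $\{c_k\}$ be real and absolutely summable, with sum one. Suppose that $U_n\to u\in(0,\infty)$ and that $c_{k_0}<0$ for some $k_0$. Then there are an $m$-accretive operator on $E_*$ with a zero, and parameters $\{\alpha_n\}$ satisfying (C1) and (C2), for which the sequence $\{x_n\}$ of (MS) with $c_{n,k}=c_k$, $f=0$, $r_n\equiv1$ and zero history is unbounded.*

*Proof.* The main part of the proof is the following assertion.

**Claim.** *Suppose that $\alpha_n=0$ for $n\ge n_0$, and let $\Lambda>0$. There is $N>n_0$ such that, for every large $p$, some $m$-accretive operator on $X_p$ with a zero of norm one gives $\|z_N\|\ge\Lambda$ in this scheme.*

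We construct an orbit whose first coordinate runs along a long bounded spiral. This keeps the points apart, and the resulting room allows the negative weight to produce a drift in the other coordinates.

*Step 1. Constants.*

Put $G_j=U_0+\dots+U_j$ for $j\ge0$, and $G_j=0$ for $j<0$. By (2.1),
$$\sum_kc_kG_{j-k}-G_j=\begin{cases}-1,&j\ge0,\\0,&j<0.\end{cases}\tag{3.9}$$
Since $U_j\to u>0$, there are $j_0\ge0$ and $K>0$ such that
$$\begin{aligned}&G_j>G_i&&\text{if }j>j_0\text{ and }i<j,\\&|G_j-G_i|\le K&&\text{if }|j-i|\le k_0\text{ or }\max\{i,j\}\le j_0.\end{aligned}\tag{3.10}$$
Put $H=2/|c_{k_0}|$. Fix $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda=1$ and
$$\frac{u^2e^{-u}|\lambda|}{16(K+H)}\ge\Lambda.\tag{3.11}$$
Below, $N=2M$ is a large even integer with $N>3n_0$ and $N\ge6k_0$. Asymptotic notation refers to $N\to\infty$ with all the above data fixed.

*Step 2. The spiral.*

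Run the scheme in $\mathbb C$ for the operator $b\mapsto(\lambda/N)(b-1)$, and let $b_n=J_1x_n$. Then $z_n=(1-\alpha_n)b_n$ and
$$v_n:=z_n-x_n=\frac\lambda N(1-b_n)-\alpha_nb_n.$$
For $n\le n_0$, induction gives $b_n=O(1/N)$ and $v_n=O(1/N)$.

Let $\Delta$ denote the backward difference, with $v_{-1}=0$. For $n>n_0$, (2.1) gives
$$\Delta b_n=\sum_{m=0}^nU_{n-m}\Delta v_m,\qquad\Delta v_n=-\frac\lambda N\Delta b_n.$$
Since $U$ is bounded, the discrete Gronwall inequality yields $\Delta b_n=O(1/N)$ and $\Delta v_n=O(1/N^2)$, uniformly for $n_0<n\le N$. As $v_n=\sum_{m\le n}\Delta v_m$, it follows that
$$|\Delta b_n-uv_n|\le O(N^{-1})\max_{0\le m\le n_0}|U_{n-m}-u|+O(N^{-2})\sum_{j=0}^N|U_j-u|=o(N^{-1}),$$
uniformly for $\sqrt N\le n\le N$.

In this range we thus have $N\Delta b_n=u\lambda(1-b_n)+o(1)$, a perturbed Euler scheme for $b'=u\lambda(1-b)$. Moreover, $b_n=o(1)$ for $n\le\sqrt N$. Therefore, uniformly,
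$$\begin{aligned}b_n&=1-e^{-u\lambda n/N}+o(1)&&(0\le n\le N),\\ N\Delta b_n&=u\lambda e^{-u\lambda n/N}+o(1)&&(\sqrt N\le n\le N).\end{aligned}\tag{3.12}$$

Put $\sigma=u|\lambda|e^{-u}/(2N)$. We show that, for large $N$,
$$|b_n-1|>\sigma\quad\text{and}\quad|b_n-b_m|>\sigma\qquad(N/3\le n\le N,\ \ 0\le m\le N,\ \ m\ne n).\tag{3.13}$$
The first inequality follows from (3.12). Suppose that the second fails along a sequence $N\to\infty$, where we may assume $n/N\to t$ and $m/N\to t'$. The curve $s\mapsto e^{-u\lambda s}$ is injective and $\sigma\to0$, so $t'=t\geq 1/3$. Then
$$b_n-b_m=\frac{n-m}N\bigl(u\lambda e^{-u\lambda t}+o(1)\bigr).$$
Its modulus is at least $(2-o(1))\sigma$, a contradiction.

Fix $N$ so that (3.13) holds and $G_M\ge uN/4$.

*Step 3. The drifting coordinates.*

For $0\le\nu\le M$ and $j\in\mathbb Z$, put
$$\gamma^\nu_j=G_{\min\{j,\nu\}}-H\,\mathbf 1_{\{j=\nu-k_0\}}.$$
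Let $-M\le i<j\le M$, and suppose that
$$|\gamma^\nu_j-\gamma^\nu_i|>K+H.\tag{3.14}$$
Then $D=G_{\min\{j,\nu\}}-G_{\min\{i,\nu\}}$ satisfies $|D|>K$. By (3.10),
$$\min\{j,\nu\}>j_0,\qquad i<\min\{j,\nu\}-k_0,\qquad D>0.$$
In particular $i\ne\nu-k_0$, so $\gamma^\nu_j-\gamma^\nu_i$ equals $D$ or $D-H$. Using (3.14) and (3.10) again, we get
$$0<\gamma^\nu_j-\gamma^\nu_i\le D\le G_j-G_i=\gamma^j_j-\gamma^j_i,$$
and $D<G_j-G_i$ if $\nu<j$.

Only finitely many triples $(i,j,\nu)$ occur. We can therefore choose $2\ge t_0>t_1>\dots>t_M\ge1$, all close to $1$, so that
$$t_\nu|\gamma^\nu_j-\gamma^\nu_i|<t_j(\gamma^j_j-\gamma^j_i)\qquad\text{whenever (3.14) holds and }\nu\ne j.\tag{3.15}$$
Whenever (3.14) holds, we also obtain from (3.9) and $i<j-k_0$ that
$$\sum_kc_k\gamma^j_{j-k}-\gamma^j_j=-1-Hc_{k_0}=1,\qquad\sum_kc_k\gamma^j_{i-k}-\gamma^j_i\le0.\tag{3.16}$$

*Step 4. The operator on $X_p$.*

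Put $\theta=\sigma/(2(K+H))$. For $0\le n\le N$, define vectors in $\mathbb C\times\mathbb R^{M+1}$ by
$$W_n=\bigl(b_n,(\theta t_\nu\gamma^\nu_{n-M})_{\nu=0}^M\bigr),\qquad Y_n=\sum_{k=1}^nc_k(1-\alpha_{n-k})W_{n-k}-W_n.$$
The complex coordinate of $Y_n$ is $(\lambda/N)(b_n-1)$. The real coordinates of $W_n$ and $Y_n$ vanish for $n<N/3$. Since $n_0<N/3$, the factors $1-\alpha_{n-k}$ do not affect the real coordinates of any $Y_n$.

Add the pair $W_*=(1,0,\dots,0)$, $Y_*=0$, and assign it time $0$. Its real coordinates agree with those of $W_0$ and $Y_0$.

We show that, for small $\tau>0$, the rule $T(W)=W-\tau Y$ defines a strict contraction of this finite set in the maximum norm. Differences in the complex coordinate are multiplied by $1-\tau\lambda/N$, whose modulus is less than one for small $\tau$. This settles all pairs whose times are both below $N/3$. It also shows that $T$ is well defined, since by (3.13) only such points can coincide.

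Consider any other pair, with times $m<n$ and $n\ge N/3$. Put $i=m-M$ and $j=n-M$. By (3.13), the distance between the two points exceeds $\sigma$. If a real coordinate $\nu$ attains this distance, then (3.14) holds, and (3.15) forces $\nu=j$. In that coordinate the difference of the $W$'s, later minus earlier, is positive. By (3.16), so is the difference of the $Y$'s. Thus $T$ strictly decreases this difference for small $\tau$. Coordinates that do not attain the distance stay strictly below it for small $\tau$.

As there are finitely many pairs, we can fix $\tau$ and $L<1$ such that $T$ is $L$-Lipschitz and $|1-\tau\lambda/N|\le L$.

For $p\ge M+2$, regard our vectors as elements of $X_p$ by appending zeros. Extend $T$ to $X_p$ as follows:

* its first coordinate is $b-\tau(\lambda/N)(b-1)$, where $b$ is the first coordinate of the argument;
* its next $M+1$ coordinates are extended by McShane's theorem;
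* its remaining coordinates are zero.

The extension is $L$-Lipschitz in the maximum norm. It is therefore nonexpansive on $X_p$ as soon as $p^{1/p}L\le1$.

Hence $A=(I-T)/\tau$ is $m$-accretive, with $AW_*=0$ and $AW_n=Y_n$. By induction, the scheme for $A$ satisfies
$$x_n=W_n+Y_n,\qquad J_1x_n=W_n,\qquad z_n=(1-\alpha_n)W_n\qquad(0\le n\le N).$$
Finally, (3.11) gives $\|z_N\|\ge\theta G_M\ge\Lambda$. This proves the Claim.

*Step 5. The operator on $E_*$.*

Put $N_0=-1$. Suppose that $\alpha_n$ has been chosen for $n\le N_{j-1}$. Set $\alpha_{N_{j-1}+1}=1/j$, continue provisionally with zeros, and apply the Claim with $\Lambda=4^j$. This gives a time $N_j$ and an operator $B_j$ on a block $X_{p_j}$ not used before. Keep the chosen parameters up to time $N_j$. The resulting sequence $\{\alpha_n\}$ satisfies (C1) and (C2).

Let $A_{p_j}x=2^{-j}B_j(2^jx)$, and let $A_p=I$ on unused blocks. Define
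$$A=\{(x,y)\in E_*\times E_*:\ y_p=A_px_p\text{ for all }p\}.$$
This operator is accretive. It has a zero $q\in E_*$, because $A_{p_j}$ has a zero of norm $2^{-j}$. The block resolvents do not increase distances to the components of $q$, so together they map $E_*$ into $E_*$. Thus $A$ is $m$-accretive.

The scheme acts blockwise, and its values up to time $N_j$ depend only on the parameters up to that time. Hence $\|z_{N_j}\|\ge2^j$. Since $\|z_n\|\le\|x_n\|+2\|q\|$, the sequence $\{x_n\}$ is unbounded. □

**Theorem 3.** *Let $\{c_k\}$ be real and absolutely summable, with sum one. For (MS) with $c_{n,k}=c_k$ and $C=E$, the following are equivalent.*

*(a) All $c_k\ge0$, $\gcd\{k:c_k>0\}=1$, and $\sum_kkc_k<\infty$.*

*(b) The sequence $\{x_n\}$ converges strongly to the solution of (1.3) whenever $E$ satisfies one of (H1)–(H3), $A$ is $m$-accretive with a zero, $f$ is weakly contractive, the history is bounded, (C1) and (C2) hold, and $\inf_nr_n>0$.*

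*(c) Statement (b) holds in the special case $E=E_*$, $f=0$, $r_n\equiv1$, with constant histories.*

*Proof.* (a)⇒(b). By Theorem 1, it suffices to verify (C2*). Put $\xi_n=\sum_kc_k\pi_{n-k}\ge0$. By (2.1),
$$0\le\pi_n=1-\frac12\sum_{m=0}^nU_{n-m}\alpha_m\xi_m.$$
Here $U_n\ge0$, and $U_n$ has a positive limit by Lemma 4. Fatou's lemma gives $\sum_m\alpha_m\xi_m<\infty$. By dominated convergence, $\pi_n$ has a limit, and $\xi_n$ has the same limit. By (C2), that limit is zero.

(b)⇒(c). The space $E_*$ satisfies (H3).

(c)⇒(a). Take $A=0$ and a constant history equal to a unit vector. The solution of (1.3) is $0$, and the scheme reduces to the scalar recursion of Lemma 5. Hence $U_n$ has a finite positive limit. Theorem 2 now rules out negative weights. Since $U_n=0$ whenever $n$ is not a multiple of $\gcd\{k:c_k>0\}$, this divisor is one. Finally, Lemma 4 shows that the mean is finite. □

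**Remark 3.** (1) Theorem 3 applies to inertial schemes of any order with constant coefficients. Let $\gamma\in[0,1)$ and $\theta_1,\dots,\theta_d\in\mathbb R$. With $z_n$ as in (MS) and $y_{-d}=\dots=y_0$, consider
$$x_n=y_n+\sum_{i=1}^d\theta_i(y_{n+1-i}-y_{n-i}),\qquad y_{n+1}=\gamma x_n+(1-\gamma)z_n.$$
Put $P(s)=1+(1-s)\sum_i\theta_is^{i-1}$, and assume that $1-\gamma sP(s)$ has no zero in the closed unit disc. The scheme is then (MS) with constant history $y_0$ and exponentially decaying weights given by
$$\sum_kc_ks^k=\frac{(1-\gamma)sP(s)}{1-\gamma sP(s)}.$$
It converges to the solution of (1.3) for all the spaces, operators and parameters in (b) exactly when these coefficients are nonnegative and their support has greatest common divisor one. In particular, the plain extrapolation $x_n=z_{n-1}+\theta(z_{n-1}-z_{n-2})$ fails this test for every $\theta>0$.

(2) The necessity in Theorem 3 concerns the whole class of spaces in [4] and all parameters satisfying (C1) and (C2). It does not exclude negative weights in a particular space, such as a Hilbert space, or for a particular sequence $\{\alpha_n\}$. Weights that are both signed and time-dependent are not treated here.

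## References

[1] T.-H. Kim and H.-K. Xu, "Strong convergence of modified Mann iterations," *Nonlinear Analysis*, vol. 61, pp. 51–60, 2005.

[2] H.-K. Xu, "Strong convergence of an iterative method for nonexpansive and accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 314, pp. 631–643, 2006.

[3] X. Qin and Y. Su, "Approximation of a zero point of accretive operator in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 415–424, 2007.

[4] J. S. Jung, "Strong convergence of iterative schemes for zeros of accretive operators in reflexive Banach spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 103465, 2010.

[5] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel Journal of Mathematics*, vol. 220, pp. 803–816, 2017.

[6] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

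[7] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[8] P. L. Combettes and T. Pennanen, "Generalized Mann iterates for constructing fixed points in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 275, pp. 521–536, 2002.

[9] P. L. Combettes and L. E. Glaudin, "Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," *SIAM Journal on Optimization*, vol. 27, pp. 2356–2380, 2017.

[10] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[11] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii–Mann iterations," arXiv:2210.03791, 2022.

[12] P. Cholamjiak and Y. Shehu, "Inertial forward-backward splitting method in Banach spaces with application to compressed sensing," *Applications of Mathematics*, vol. 64, pp. 409–435, 2019.

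[13] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[14] W. Hundsdorfer, A. Mozartova, and M. N. Spijker, "Stepsize restrictions for boundedness and monotonicity of multistep methods," *Journal of Scientific Computing*, vol. 50, pp. 265–286, 2012.

[15] B. E. Rhoades, "Some theorems on weakly contractive maps," *Nonlinear Analysis*, vol. 47, pp. 2683–2693, 2001.

[16] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[17] P. Erdős, W. Feller, and H. Pollard, "A property of power series with positive coefficients," *Bulletin of the American Mathematical Society*, vol. 55, pp. 201–204, 1949.

[18] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

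[19] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[20] W. Takahashi and Y. Ueda, "On Reich's strong convergence theorems for resolvents of accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 104, pp. 546–553, 1984.

[21] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, github.com/openai/math, September 2026.
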